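# Exact Uncertainty Quantification without Asymptotic Normality in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns demand while pricing needs confidence intervals for what she has learned. We study Thompson sampling in general smooth parametric demand models, with customer contexts that react to earlier prices and sales. Classical theory breaks down on open sets of parameters: the normalized maximum likelihood error is not asymptotically normal, and the posterior is not asymptotically Gaussian in any parametrization. Our main result is that Bayesian credible sets nevertheless have asymptotically exact frequentist coverage. It covers demand, the optimal price, the optimal revenue, and a uniform demand band of location-dependent width. It holds at every regular parameter where the regret is nearly of order $\sqrt T$. We prove this regret bound for almost every parameter, and for every parameter under a further identifiability condition.

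## 1. Introduction

Pricing algorithms learn from sales that their own prices generate, so the usual confidence intervals need not apply to their data. Wang, Chen, Chang and Ge (2020) studied this problem in the model

$$d_t=f(p_t,x_t;\theta_0)+\xi_t,\qquad t=1,\dots,T,$$

where $f$ is a general parametric demand function, and both the price $p_t$ and the context $x_t$ depend on the past. They proposed de-biased intervals, and asked for a uniform band whose width depends on $(p,x)$. Their analysis assumes that each period is informative about every direction of $\theta$, whatever prices are charged.

This assumption fails in many standard models. Let $r=pf$ be the revenue, $\pi(x;\theta)$ the optimal price and $R(x;\theta)$ the optimal revenue. The envelope theorem gives $\nabla_\theta R=\pi\,\nabla_\theta f(\pi,x;\theta)$. Sales at optimal prices therefore carry no first-order information about the directions in

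$$N(\theta)=\{v: v^\top\nabla_\theta R(x;\theta)=0\ \text{ for all }x\}.$$

This space is nonzero in any model closed under the rescaling $f(p,x)\mapsto c^{-1}f(p/c,x)$, which moves $\pi$ and preserves $R$.

With regret of order $\sqrt T$, these directions are learned at rate $T^{-1/4}$ (see Keskin and Zeevi 2014 for linear demand). The square of this error is as large as the standard error in the other directions. The quadratic remainder that de-biasing and the delta method discard is thus a leading term.

**Example 1.** Customers arrive at a log-linear Poisson rate and have exponential valuations with log-linear mean:

$$f(p,x;\theta)=\exp\big(\beta^\top x-p\,e^{-\gamma^\top x}\big),\qquad\theta=(\beta,\gamma).$$

Here $x=(1,x')$, both $x'$ and $\theta$ range over balls, and all optimal prices are interior to the price range. Then $\pi=e^{\gamma^\top x}$, $R=e^{(\beta+\gamma)^\top x-1}$ and $N(\theta)=\{(-v,v)\}$.

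### 1.1. Our contribution: exact coverage without a Gaussian limit

1. **Normal approximations fail** (Theorem 1). In Example 1, Wald's normal limit and the Bernstein–von Mises theorem both fail at every interior parameter.
2. **The posterior is still calibrated** (Theorem 2). In suitable coordinates, the posterior centered at the truth has the same limit laws as the posterior centered at one of its own draws.
3. **Credible sets have exact coverage** (Theorem 4). This includes a uniform band of width $O_P(T^{-1/2}+T^{-1/4}|p-\pi(x;\theta_0)|)$. No reweighting or added exploration is needed.

These results assume nearly optimal regret, which Theorem 3 supplies.

Credible sets always have nominal coverage on average over the prior. This does not give coverage at almost every fixed $\theta_0$, because coverage could oscillate in $\theta_0$ ever faster as $T$ grows. The usual route to a fixed $\theta_0$ is the Bernstein–von Mises theorem, which is false here. We use a translation symmetry of the local pricing problem instead.

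### 1.2. The online policy

Let $\Pi_t$ be the posterior after $t$ periods. In period $t$, *Thompson sampling* draws $\tilde\theta_t\sim\Pi_{t-1}$, independently of $x_t$ given the past, and posts $p_t=\pi(x_t;\tilde\theta_t)$.

### 1.3. Related works

One line of work restores normality by de-biasing (Deshpande et al. 2018, Wang et al. 2020, Khamaru et al. 2021) or by reweighting with logged price probabilities (Ao et al. 2026, Leiner et al. 2026). Another relies on forms of the stability condition of Lai and Wei (1982), which asks that the information be asymptotically deterministic (Fan et al. 2025, Shen et al. 2026, Yan and Zhong 2026). In our setting the information stays random and the limiting log-likelihood is quartic. We know of no earlier proof that credible sets are exact at a fixed parameter in such an adaptive experiment.

The closest work in technique is Han (2026), who applies Hörmander's theorem to the diffusion limit of Thompson sampling with tied arms; see also Kuang and Wager (2024). Woodroofe (1989) studies prior-averaged coverage under adaptive designs. Chen and Andrews (2023) exploit location invariance in batched bandits.

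The agreement of credible and confidence levels in location families goes back to Pitman (1939), and our re-centering identity has the form of Mecke's (1967) identity for Palm measures. The notion of curvature follows Efron (1975); Andrews and Mikusheva (2016) study it under weak identification. Theorem 3(a) adapts the information-ratio arguments of Russo and Van Roy (2016) and Bubeck et al. (2015).

### 1.4. Notations and paper organization

The letters $c,C$ denote positive deterministic constants that may change from line to line. We write $|v|_V^2=v^\top Vv$ and $Q[h]=\int h\,dQ$. "Eventually" means almost surely for all large $t$. The notation $\tilde O(t^\gamma)$ means almost surely $O(t^{\gamma+\varepsilon})$ for every $\varepsilon>0$. The history through period $t$ is $\mathcal F_t$, and $\ell_t(\theta)$ is the log-likelihood ratio of $\theta$ to $\theta_0$. Finally, $p^*(x)=\pi(x;\theta_0)$ and $\delta_t=p_t-p^*(x_t)$.

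Sec. 2 lists the assumptions, Sec. 3 gives the negative results, and Sec. 4 gives the main results. Technical proofs follow the references.

## 2. Models and Assumptions

### 2.1. Assumptions on the demand model $f$

**(A1)** Contexts lie in a compact metric space $\mathcal X$, prices in $[p_{\min},p_{\max}]\subset(0,\infty)$, and parameters in a compact convex body $\Theta\subset\mathbb R^d$. The function $f$ is smooth in $(p,\theta)$. It and its derivatives are continuous in $(p,x,\theta)$.

**(A2)** For each $(x,\theta)$, the only critical point of $r(\cdot,x;\theta)$ is $\pi(x;\theta)$. It is interior, and $\partial_p^2r<0$ there.

By compactness,

$$c\le -\partial_pr(p,x;\theta)/(p-\pi(x;\theta))\le C.\tag{1}$$

Hence the regret $\mathrm{Reg}_T=\sum_{t\le T}\{R(x_t;\theta_0)-r(p_t,x_t;\theta_0)\}$ is comparable to $\sum_{t\le T}\delta_t^2$.

### 2.2. Assumptions on the noise variables and the prior

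**(B1)** Given everything before it, $d_t$ follows a fixed one-parameter natural exponential family with mean $f(p_t,x_t;\theta_0)$. The natural parameter $\eta(p,x;\theta)$ stays in a compact subset of the interior of its domain.

**(B2)** The prior has a positive Lipschitz density on $\Theta$.

Assumption (B1) covers Bernoulli and Poisson demand, and Gaussian demand with known variance.

### 2.3. Assumptions on the contexts

**(C1)** The conditional law of $x_t$ is a function of the history that does not involve $\theta$. It dominates $\kappa_0\mu_0$, where $\kappa_0>0$ and $\mu_0$ is a probability measure with support $\mathcal X$.

**(C2)** Under $\theta_0$, the empirical law of $x_1,\dots,x_T$ converges weakly, almost surely, to a deterministic law $\mu$.

The feedback may therefore be arbitrary and unknown, provided that some customers arrive regardless of history and the customer mix settles down. Note that $\mu\ge\kappa_0\mu_0$.

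### 2.4. Assumptions on the true parameter

Let $N=N(\theta_0)$, and let $n(x)$ be the orthogonal projection of $\nabla_\theta\pi(x;\theta_0)$ on $N$. An interior point $\theta_0$ is *regular* if:

**(R1)** $\dim N(\theta)$ equals a constant $k\ge1$ near $\theta_0$.

**(R2)** The vectors $n(x)$ span $N$.

**(R3)** No $\theta\ne\theta_0$ satisfies, for all $x$, both $f(p^*(x),x;\theta)=f(p^*(x),x;\theta_0)$ and $n(x)\{\pi(x;\theta)-p^*(x)\}=0$.

For analytic $f$, the dimension in (R1) is locally constant off a null set. We omit $k=0$, the classical regime of full-rank information. When $n$ never vanishes, (R2) and (R3) say that optimal prices and optimal revenues identify $\theta_0$, to first order and globally. Every interior point in Example 1 is regular.

Outside Theorem 3, we assume all of the above together with

$$\mathrm{Reg}_T=\tilde O(T^{1/2}).\tag{2}$$

## 3. Limitation of Classical Wald's Intervals

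Let $\hat\theta$ maximize $\ell_T$ and put $\hat I_T=-\nabla^2\ell_T(\hat\theta)$. In the next theorem, directional derivatives of $f$ in $\theta$ are evaluated at $(p^*(x),x;\theta_0)$, and $\nu(x)^2$ is the variance of demand there.

**Theorem 1.**

(a) *Suppose that for some $v\in N$, the function $\partial_v^2f$ of $x$ is not a linear combination of $\partial_1f,\dots,\partial_df$. Then, in every smooth parametrization, the total variation distance from $\Pi_T$ to the set of Gaussian laws is bounded away from zero in probability.*

(b) *Suppose that for some $u\in\mathbb R^d$, the quadratic form $C_u(v)=\int\nu^{-2}\,\partial_uf\,\partial_v^2f\,d\mu$ is definite on $N$. Then $\hat I_T^{1/2}(\hat\theta-\theta_0)$ does not converge to $\mathcal N(0,I_d)$.*

In Example 1 the first derivatives are $fx_i$, and the second derivative along $(-v,v)$ is $-f\,(v^\top x)^2$. Both hypotheses hold, with $u$ the intercept coordinate of $\beta$.

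## 4. Main Algorithm and Analysis

**Algorithm 1.** Given $\Pi_T$ and a level $1-\alpha$:

1. *Point-wise intervals.* For a target $g(\theta)$, report its $\alpha/2$ and $1-\alpha/2$ posterior quantiles.
2. *Uniform intervals.* Let $\bar f(p,x)$ and $\hat\sigma(p,x)$ be the posterior mean and standard deviation of $f(p,x;\theta)$. Let $s_\alpha$ be the posterior $(1-\alpha)$-quantile of
$$M_T(\theta)=\sup_{p,x}\,|f(p,x;\theta)-\bar f(p,x)|/\hat\sigma(p,x).$$
Report the band $\bar f\pm s_\alpha\hat\sigma$.

### 4.1. Analysis of the posterior

**Coordinates.** Identify $N$ with $\mathbb R^k$, and let $b$ be the projection of $\theta-\theta_0$ on $N$. Choose $d-k$ contexts $x^i$ at which the gradients of $R$ are independent, and put $a_i=R(x^i;\theta)-R(x^i;\theta_0)$. By (R1), $(a,b)$ is a chart near $\theta_0$ in which $R$ depends on $a$ only.

Define $\psi(x)=\nabla_aR/(p^*\nu)$ and $\kappa(x)=-\partial_p^2r/(p^*\nu)$, evaluated at $(p^*(x),x;\theta_0)$. Since $R-r$ is a smooth multiple of $(p-\pi)^2$, Taylor expansion gives, with $\delta=p-p^*(x)$,

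$$\frac{r(p,x;\theta)-r(p,x;\theta_0)}{p^*\nu}=\psi^\top a-\tfrac12\kappa(n^\top b)^2+\delta\,w(p,x)^\top b+O\big((|\delta|+|\theta-\theta_0|)(|a|+|b|^2)\big).\tag{3}$$

Here $w=\nabla_br(p,x;\theta_0)/(p^*\nu\delta)$ is continuous and $w=\kappa n+O(|\delta|)$.

**A finite-dimensional summary.** Let $\chi(x)\in\mathbb R^m$ be an $L^2(\mu)$-orthonormal basis of the span of the functions $\psi_i$ and $\kappa n_in_j$. Define matrices $\Psi$ and $H(b)$ by

$$\psi^\top a=\chi^\top\Psi a,\qquad\kappa(n^\top b)(n^\top v)=\chi^\top H(b)v.$$

Then $\Psi$ is injective and $H(b)v=H(v)b$. By (R2), $H(v)v\ne0$ for $v\neq0$. For $z=(a,b)$ put

$$\omega(z)=\big(\Psi a-\tfrac12H(b)b,\ b\big),\qquad\phi_t=\big(\chi(x_t),\ \kappa(x_t)n(x_t)\delta_t\big),$$

$$S_t=\sum_{s\le t}\phi_s\xi_s/\nu(x_s),\qquad V_t=\sum_{s\le t}\phi_s\phi_s^\top.$$

A *state* is a pair $y=(S,V)$ with $V\succ0$. It defines a probability density on $\mathbb R^d$ by

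$$q_y(z)\propto e^{\mathcal L_y(z)},\qquad\mathcal L_y(z)=\omega(z)^\top S-\tfrac12|\omega(z)|_V^2.$$

The function $G(y)=1+|S|_{V^{-1}}^2+\log(1+\operatorname{tr}V+\operatorname{tr}V^{-1})$ has compact sublevel sets. Sec. EC.1 shows that

$$q_y\big[\exp(|\omega|_V^2/8)\big]\le e^{CG(y)}.\tag{4}$$

**Scaling.** Let $D_t=\operatorname{diag}(tI_m,t^{1/2}I_k)$ and $\sigma_t(S,V)=(D_t^{-1/2}S,\,D_t^{-1/2}VD_t^{-1/2})$. Put $y_t=(\bar S_t,\bar V_t)=\sigma_t(S_t,V_t)$. Let $Q_t$ be the posterior law of $z_t(\theta)=(t^{1/2}a,t^{1/4}b)$, with points outside the chart sent to $0$.

**Lemma 1.** *Almost surely:*

(a) *$\delta_t=\tilde O(t^{-1/4})$, $y_t$ is eventually a state, and $|\bar S_t|+\operatorname{tr}\bar V_t+\operatorname{tr}\bar V_t^{-1}=\tilde O(1)$.*

(b) *$\ell_t(\theta)=\mathcal L_{y_t}(z_t(\theta))+O(t^{-1/8})$ uniformly on the part of the chart where $|z_t|\le t^{1/100}$. Eventually this set contains the maximizers of $\ell_t$ and has posterior mass at least $1-e^{-c\log^2t}$.*

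(c) *For every $j$, $\int(1+|z|^j)\,d|Q_t-q_{y_t}|=O(t^{-1/9})$.*

**Lemma 2.** *$G(y_T)=O_P(1)$ and $\mathrm{Reg}_T=O_P(\sqrt T)$.*

**The limiting dynamics.** Put $\Sigma(b)=[I,\ H(b)]^\top[I,\ H(b)]$ and $\Phi(y)=q_y[\Sigma(b)]$. Consider the equation

$$dS=\Phi(S,V)^{1/2}\,dB,\qquad dV=\Phi(S,V)\,du,\tag{5}$$

where $B$ is a standard Brownian motion. The matrix $\Phi$ is analytic in $y$. It is positive definite, because $q_y[|v_1+H(v_2)b|^2]>0$ whenever $(v_1,v_2)\ne0$.

Since $V$ increases, (4) bounds $\operatorname{tr}\Phi$ along a solution by a multiple of $1+|S|^2+\operatorname{tr}V$. The drift of $|S|^2+\operatorname{tr}V$ is $2\operatorname{tr}\Phi$. So (5) has a unique non-exploding solution from every state.

**Lemma 3.** *Every sequence of horizons has a subsequence along which $y_T\Rightarrow Y(1)$. Here $Y$ is a continuous process on $[0,1]$ with $Y(0)=0$, which solves (5) on every interval $[\varepsilon,1]$. The laws of $\sigma_uY(u)$, $0<u\le1$, are tight in the set of states.*

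### 4.2. The re-centering identity

For $h=(h_a,h_b)\in\mathbb R^d$ define

$$A_h=\begin{pmatrix}I&-H(h_b)\\0&I\end{pmatrix},\qquad\mathsf T_h(S,V)=\big(A_h^\top(S-V\omega(h)),\ A_h^\top VA_h\big).$$

Direct multiplication gives $\omega(z+h)=\omega(h)+A_h\omega(z)$ and $A_h^\top\Sigma(b)A_h=\Sigma(b-h_b)$. Therefore

$$\mathcal L_{\mathsf T_hy}(z)=\mathcal L_y(z+h)-\mathcal L_y(h),\qquad q_{\mathsf T_hy}(z)=q_y(z+h),\qquad\Phi(\mathsf T_hy)=A_h^\top\Phi(y)A_h.\tag{6}$$

In the same way,

$$\Phi(\sigma_uy)=uD_u^{-1/2}\Phi(y)D_u^{-1/2},\qquad\sigma_u\mathsf T_h=\mathsf T_{(u^{1/2}h_a,\,u^{1/4}h_b)}\,\sigma_u.\tag{7}$$

Thus $\mathsf T_h$ re-centers the posterior at $h$ and respects the dynamics. This symmetry is not yet enough, because (5) is singular at time zero and a solution might retain the location of the truth from there. The next lemma excludes that possibility.

**Lemma 4.** *For fixed $h$, the total variation distance between the laws of $\mathsf T_hY(\varepsilon)$ and $Y(\varepsilon)$ tends to zero as $\varepsilon\to0$. Moreover, the $S$-component of $Y(1)$ has a conditional density given the $V$-component.*

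*Proof.* Let $\mathcal A$ be the affine hull of $\{\Sigma(b):b\in\mathbb R^k\}$, and let $\mathcal Y$ be the manifold of states with $V\in\mathcal A$. Each $\mathsf T_h$ is an affine bijection of $\mathcal Y$.

By (7), $\sigma_uY(u)$ lies in $\mathcal Y$. In the time $\log u$ it is a non-exploding homogeneous diffusion on $\mathcal Y$. Its equation is (5) with the added drift $(-\Gamma S,\,-\Gamma V-V\Gamma)$, where $\Gamma=\operatorname{diag}(\frac12I_m,\frac14I_k)$.

We use Hörmander's theorem in the following form (Ichihara and Kunita 1974, Theorem 3). Suppose that the diffusion fields of a smooth equation on a manifold, together with their iterated brackets with the drift and with each other, span every tangent space. Then the transition probabilities have a jointly smooth density.

The smooth combinations of these fields are closed under brackets with each other and with the drift. They include each $\partial/\partial S_i$, since $\Phi\succ0$. They therefore include the $V$-directions $\partial_S^\iota\Phi(y)$ for all multi-indices $\iota\ne0$.

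Suppose a linear functional $\Lambda$ annihilates all these directions at $y$. By analyticity, $\Lambda(\Phi(S,V))$ equals a constant $\Lambda_0$ as $S$ varies. Varying the last $k$ coordinates of $S$ gives

$$q_y\big[\{\Lambda(\Sigma(b))-\Lambda_0\}e^{s^\top b}\big]=0\quad\text{for all }s\in\mathbb R^k.$$

By uniqueness of Laplace transforms, $\Lambda$ is constant on $\mathcal A$. So the fields span, and the transition density exists. This proves the second claim.

By Scheffé's lemma, the unit-time densities from a compact set of starting points form a compact subset of $L^1$. Affine maps tending to the identity move the members of such a set by a uniformly vanishing $L^1$ distance.

The law of $\sigma_\varepsilon Y(\varepsilon)$ is a mixture of unit-time densities, and the mixing laws are tight by Lemma 3. By (7), $\mathsf T_h$ acts on this law through an affine map that tends to the identity as $\varepsilon\to0$. This proves the first claim. ∎

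**Theorem 2.** *Let $Y_1=Y(1)$ be any limit in Lemma 3. Given $Y_1$, draw $Z\sim q_{Y_1}$. Then $\mathsf T_ZY_1$ has the same law as $Y_1$. Consequently, if $Z_T$ is a draw from $Q_T$ and $F$ is bounded and weakly continuous, then*

$$\mathbb E\,F(Q_T)-\mathbb E\,F\big(Q_T(\cdot+Z_T)\big)\to0.$$

*Proof.* Fix $h$ and a bounded measurable function $\varphi$ of the state. Let $P_u$ be the semigroup of (5).

The process $\exp\mathcal L_{Y(u)}(h)$ is the exponential local martingale of $\omega(h)^\top S$. By Girsanov's theorem, tilting by it adds the drift $\Phi\,\omega(h)$ to $S$. By (6), $\mathsf T_h$ maps solutions of the tilted equation to weak solutions of (5). The tilted equation therefore does not explode, so the tilt is a true martingale on $[\varepsilon,1]$ and

$$\mathbb E\Big[e^{\mathcal L_{Y_1}(h)-\mathcal L_{Y(\varepsilon)}(h)}\varphi(\mathsf T_hY_1)\,\Big|\,Y(\varepsilon)\Big]=P_{1-\varepsilon}\varphi\big(\mathsf T_hY(\varepsilon)\big).$$

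Multiply by $\min\{1,e^{\mathcal L_{Y(\varepsilon)}(h)}\}$, which tends to one as $\varepsilon\to0$, and take expectations. On the left we can use dominated convergence, because $\mathbb Ee^{\mathcal L_{Y_1}(h)}\le1$ by Fatou's lemma. On the right, Lemma 4 allows us to replace $\mathsf T_hY(\varepsilon)$ by $Y(\varepsilon)$. We obtain

$$\mathbb E\big[e^{\mathcal L_{Y_1}(h)}\varphi(\mathsf T_hY_1)\big]=\mathbb E\,\varphi(Y_1).\tag{8}$$

This extends to all $\varphi\ge0$ by monotone convergence. By (6), $q_y(h)=e^{\mathcal L_y(h)}q_{\mathsf T_hy}(-h)$. Applying (8) to $y\mapsto q_y(-h)\varphi(y)$ gives

$$\mathbb E\,\varphi(\mathsf T_ZY_1)=\int\mathbb E\big[q_{Y_1}(h)\varphi(\mathsf T_hY_1)\big]dh=\int\mathbb E\big[q_{Y_1}(-h)\varphi(Y_1)\big]dh=\mathbb E\,\varphi(Y_1).$$

The last assertion follows along every subsequence from (6) and Lemma 1(c). ∎

### 4.3. Analysis of the regret

We now verify (2). Write $\pi_\theta=\pi(\cdot;\theta)$, and let $\|\cdot\|_0$ be the $L^2(\mu_0)$ norm.

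**Theorem 3.** *Assume only (A1), (A2), (B1), (B2) and (C1).*

(a) *The bound (2) holds for Lebesgue-almost every $\theta_0$.*

(b) *It holds for every interior $\theta_0$ if $\Theta$ is a ball and:*

- **(E1)** *There is a smooth vector field $v(\theta)\in N(\theta)$ with $v(\theta)^\top\nabla\pi_\theta\not\equiv0$ for each $\theta\in\Theta$.*
- **(E2)** *Any two distinct pricing rules identify the parameter: for all $\theta,\theta_1,\theta_2$,*
$$\textstyle\sum_{i=1}^2\|f(\pi_{\theta_i},\cdot;\theta)-f(\pi_{\theta_i},\cdot;\theta_0)\|_0\ge c\,|\theta-\theta_0|\,\|\pi_{\theta_1}-\pi_{\theta_2}\|_\infty.$$

Example 1 satisfies (E1), by moving the two intercepts in opposite directions. For (E2), note that the difference of log-demands is affine in $p$. Its absolute values at two prices $p',p''$ thus sum to at least $c|p'-p''|(|x^\top(\beta-\beta_0)|+|x^\top(\gamma-\gamma_0)|)$. Now use $\|(x^\top u)(x^\top u')\|_0\ge c|u||u'|$.

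### 4.4. Construction of confidence intervals

**Theorem 4.** *Under $\theta_0$, the following sets have coverage tending to $1-\alpha$.*

(a) *The point-wise interval for any smooth $g$ whose gradient at $\theta_0$ has a nonzero projection on $N$. Subject to this condition, $g$ may be the demand $f(p,x;\theta)$ or the optimal price $\pi(x;\theta)$. The length is $O_P(T^{-1/4})$.*

(b) *The point-wise interval for the optimal revenue $R(x;\theta)$, if $\nabla R(x;\theta_0)\ne0$. The length is $O_P(T^{-1/2})$.*

(c) *The uniform band, simultaneously over all $(p,x)$, if $\psi(x)$ and $w(p,x)$ never vanish. The width is uniformly $O_P(T^{-1/2}+T^{-1/4}|p-p^*(x)|)$.*

In Example 1 the derivative of $f$ along $(-v,v)$ is $f\,(p/p^*-1)\,v^\top x$. So (a) applies to demand at every $p\ne p^*(x)$ and to every optimal price, and (b) and (c) apply as well.

*Proof.* **A general principle.** Let $M_T(\theta)$ be a data-dependent function. Suppose that $M_T(\theta)-M(y_T,z_T(\theta))\to0$ in probability, uniformly over bounded $z_T$ in the chart, where:

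- $M$ is continuous;
- every level set of $M(y,\cdot)$ is Lebesgue-null;
- $M(\mathsf T_hy,z)-M(y,z+h)$ does not depend on $z$.

Put $U(y)=q_y\{z:M(y,z)\le M(y,0)\}$. The first two properties make $U$ continuous. By Lemmas 1 and 2,

$$\Pi_T\{M_T(\theta)\le M_T(\theta_0)\}=U(y_T)+o_P(1),$$

and the same holds with strict inequality. The third property and (6) give $U(\mathsf T_hy)=q_y\{z:M(y,z)\le M(y,h)\}$. This is uniform on $[0,1]$ when $h\sim q_y$.

By Theorem 2, $U(Y_1)$ is uniform for every limit $Y_1$. Thus the posterior rank of $M_T(\theta_0)$ is asymptotically uniform, and its posterior quantiles have exact limiting coverage.

**Parts (a) and (b).** Take $M_T=T^{1/4}\{g(\theta)-g(\theta_0)\}$ or $M_T=T^{1/2}\{R(x;\theta)-R(x;\theta_0)\}$. In each case $M$ is a nonzero linear function of $z$. The lengths follow from the tightness of $Q_T$.

**Part (c).** Replacing $f$ by $r$ does not change the statistic $M_T$ of Algorithm 1. Let $\tan\vartheta=T^{1/4}\delta$, and multiply (3) by $T^{1/2}\cos\vartheta$. In the rescaled variable $z=(a,b)$ the result is

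$$\cos\vartheta\,\{\psi^\top a-\tfrac12\kappa(n^\top b)^2\}+\sin\vartheta\;w(p,x)^\top b+O\big(T^{-1/4}(1+|z|^3)\big),$$

uniformly in $(p,x)$. As $T\to\infty$, this set of polynomials converges in Hausdorff distance to the compact set $\mathcal P$ consisting of

$$\cos\vartheta\,\{\psi^\top a-\tfrac12\kappa(n^\top b)^2\}+\sin\vartheta\;\kappa\,n^\top b\qquad(x\in\mathcal X,\ |\vartheta|\le\pi/2)$$

and the linear functions $\operatorname{sign}(\delta)\,w(p,x)^\top b$ with $\delta\ne0$.

Every member of $\mathcal P$ has a nowhere vanishing gradient. Its standard deviation $\mathrm{sd}_y$ under $q_y$ is therefore bounded below, uniformly over $\mathcal P$ and over compact sets of states. Lemmas 1 and 2 then give the required approximation with the continuous function

$$M(y,z)=\max_{P\in\mathcal P}|P(z)-q_y[P]|\,/\,\mathrm{sd}_y(P).$$

They also give $\hat\sigma=O_P(T^{-1/2}/\cos\vartheta)$ and $s_\alpha=O_P(1)$, which is the stated width.

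Translating $z$ by $h$ replaces $\tan\vartheta$ by $\tan\vartheta-n(x)^\top h_b$, and changes the linear members by constants. It thus permutes $\mathcal P$, up to additive constants and positive multiples. Hence $M(\mathsf T_hy,z)=M(y,z+h)$.

Finally, $M(y,\cdot)$ is locally Lipschitz. Wherever it is differentiable, its gradient is $\pm\nabla P/\mathrm{sd}_y(P)\ne0$ for a maximizing $P$. A locally Lipschitz function has zero gradient almost everywhere on each level set, so its level sets are null. The general principle applies. ∎

## 5. Conclusion and future directions

Under Thompson sampling, curvature of the demand model can defeat normal approximations at every parameter. The posterior that the algorithm already maintains still gives exact intervals and bands.

Our guarantees are point-wise in $\theta_0$, and they require a correctly specified likelihood and a customer mix that settles down. We do not know whether coverage survives where $\dim N(\theta)$ jumps, or whether the null set in Theorem 3(a) can be removed in general. Policies based on the maximum likelihood estimate also remain open, because their limiting coefficients can be discontinuous.

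# Proofs of Statements

## EC.1. Preliminary bounds

**Proof of (4).** With $s=|S|_{V^{-1}}$ we have

$$-s^2/2-|\omega|_V^2\le\mathcal L_y\le s^2-|\omega|_V^2/4.$$

After the volume-preserving substitution $a'=a-\frac12\Psi^+H(b)b$, where $\Psi^+$ is the pseudo-inverse, we have $|\omega|^2\ge c|a'|^2+|b|^2$. Hence $\int e^{\mathcal L_y+|\omega|_V^2/8}\le Ce^{s^2}(\operatorname{tr}V^{-1})^{d/2}$. Integrating over $|z|\le(1+\operatorname{tr}V)^{-1/2}$ gives $\int e^{\mathcal L_y}\ge ce^{-s^2/2}(1+\operatorname{tr}V)^{-d/2}$. Dividing proves (4).

The rest of this section holds for any interior $\theta_0$ under the assumptions of Theorem 3.

**Uniform martingale bounds.** Let $X_s$ be adapted variables that are uniformly bounded and uniformly Lipschitz in an index from a compact subset of a Euclidean space. Eventually, for all values of the index,

$$\sum_{s\le t}\mathbb E[X_s|\mathcal F_{s-1}]\le2\sum_{s\le t}X_s+C\log t\qquad\text{if }X_s\ge0,\tag{9}$$

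$$\Big|\sum_{s\le t}X_s\xi_s\Big|\le C\Big(\log t\sum_{s\le t}X_s^2\Big)^{1/2}+C\log t\qquad\text{if }X_s\text{ is known before }d_s.\tag{10}$$

To see this, scale so that $|X_s|\le1$. The processes $\exp\sum(\frac12\mathbb E[X_s|\mathcal F_{s-1}]-X_s)$ and $\exp\sum(\lambda X_s\xi_s-C\lambda^2X_s^2)$, with $|\lambda|\le c$, are supermartingales in the respective cases. Take a union bound over a $t^{-2}$-net of indices and over $\lambda=\pm c2^{-j}$, $j\le\log_2t$. Then apply Borel–Cantelli, using $\max_{s\le t}|\xi_s|=O(\log t)$ to pass from the net to all indices.

**The effective support.** Put $\Delta_s(\theta)=\eta(p_s,x_s;\theta)-\eta(p_s,x_s;\theta_0)$ and $K_t=\sum_{s\le t}\Delta_s^2$. Then $\ell_t=\sum_{s\le t}(\Delta_s\xi_s-\mathrm{KL}_s)$, where the one-period divergence $\mathrm{KL}_s$ is comparable to $\Delta_s^2$.

By (10), eventually $\ell_t\le C\log t-cK_t$ everywhere. Also $\ell_t\ge-1$ within distance $t^{-2}$ of $\theta_0$. So, with $E_t=\{\theta:K_t(\theta)\le\log^2t\}$, eventually

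$$\Pi_t(E_t^c)\le e^{-c\log^2t},\qquad\arg\max\ell_t\subset E_t,\qquad\tilde\theta_{t+1}\in E_t.\tag{11}$$

The last statement follows from the conditional Borel–Cantelli lemma.

**Small moves of the parameter.** Consider a path in $\Theta$ of duration $\tau$ and bounded speed that starts at $\theta\in E_t$ and ends at $\theta'$. Suppose $\sum_{s\le t}\dot\Delta_s^2\le L^2$ along it, where $1\le L\le1/\tau$. Then $K_t^{1/2}\le\log t+1$ on the path, and $\dot\ell_t=\sum\dot\Delta_s(\xi_s+O(|\Delta_s|))$. By (10) and Cauchy–Schwarz, eventually

$$|\ell_t(\theta')-\ell_t(\theta)|\le C\tau L\log t.\tag{12}$$

**Normalized differences.** Let $\mathcal G$ consist of the functions $g(p,x)=\{r(p,x;\theta)-r(p,x;\theta_0)\}/|\theta-\theta_0|$ and their limits $v^\top\nabla r(p,x;\theta_0)$, $|v|=1$. In polar coordinates about $\theta_0$, this is a compact Lipschitz family. Suppose that, for every $\varepsilon>0$, eventually

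$$\inf_{g\in\mathcal G}\sum_{s\le t}g(p_s,x_s)^2\ge t^{1/2-\varepsilon}.\tag{13}$$

Then $\sup_{E_t}|\theta-\theta_0|=\tilde O(t^{-1/4})$, and (11) gives $\delta_t=\tilde O(t^{-1/4})$.

## EC.2. Proof of Lemma 1

**Step 1: concentration at most times.** Enlarge $\mathcal G$ by the functions $\zeta^\top(\chi,\ \kappa n\,(p-p^*))$ with $|\zeta|=1$. On the enlarged family,

$$\|g(p^*,\cdot)\|_0^2+\big\|\,|n|\,\partial_pg(p^*,\cdot)\big\|_0^2\ge c.\tag{14}$$

By compactness it suffices to check that the left side is positive. For normalized differences this follows from (R3) and (1). For $g=v^\top\nabla r$, a vanishing first term forces $v\in N$. Then $\partial_pg=p^*\nu\kappa\,n^\top v$, and (R2) applies. For the added functions, use the linear independence of $\chi$ and (R2).

For $\theta\in E_t$, (9), (C1) and (2) give

$$t\,\|r(p^*,\cdot;\theta)-r(p^*,\cdot;\theta_0)\|_0^2\le C\Big(K_t+\sum_{s\le t}\delta_s^2+\log t\Big)=\tilde O(t^{1/2}).$$

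With (14) and (1), this yields $|\theta-\theta_0|^2\le C\|\pi_\theta-p^*\|_0^2+\tilde O(t^{-1/2})$ on $E_t$. Applying (9) to $\delta_s^2$ gives $\sum_{s<t}\Pi_s[\|\pi_\theta-p^*\|_0^2]=\tilde O(t^{1/2})$. Hence $\sum_{s<t}\Pi_s[|\theta-\theta_0|^2]=\tilde O(t^{1/2})$.

Fix a small $\varepsilon>0$. Call $s$ *good* if $E_s'=E_s\cap\{|\theta-\theta_0|\le s^{-1/4+\varepsilon}\}$ has posterior mass at least $1/2$. By Markov's inequality, eventually at least half of the times in $(t/2,t)$ are good.

**Step 2: exploration.** We have $|\nabla_b\Delta_i|\le C(|\delta_i|+|\theta-\theta_0|)$. Shift $\theta\in E_s'$ by $\tau=s^{-1/4-2\varepsilon}$ along the $j$th $b$-axis. Call the result $\theta^j$, and put $\theta^0=\theta$. By (12) with $L=Cs^{1/4+\varepsilon}$, the shift eventually changes the posterior density by a factor of at most two.

At a good time, (C1) therefore gives

$$\mathbb E[g(p_{s+1},x_{s+1})^2|\mathcal F_s]\ge c\inf_{\theta\in E_s'}\sum_{j=0}^k\|g(\pi_{\theta^j},\cdot)\|_0^2\ge c\tau^2.$$

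The last inequality follows from (14), because $g(\pi_\theta,\cdot)\to g(p^*,\cdot)$ and $\{g(\pi_{\theta^j},\cdot)-g(\pi_\theta,\cdot)\}/\tau\to n_j\,\partial_pg(p^*,\cdot)$ uniformly.

Since $\varepsilon$ is arbitrary, (9) proves (13) for the enlarged family. Thus $\delta_t$ and $\sup_{E_t}|\theta-\theta_0|$ are $\tilde O(t^{-1/4})$, and $1/\lambda_{\min}(V_t)=\tilde O(t^{-1/2})$.

By (C2), the upper left block $\bar V_t^{11}$ tends to $I_m$. By (2) and (10), $\operatorname{tr}\bar V_t+|\bar S_t|=\tilde O(1)$. Let

$$j_t=\min\{|(v_1,v)|_{V_t}^2:\ v_1\in\mathbb R^m,\ |v|=1\}\ \ge\ \lambda_{\min}(V_t).$$

This is the least eigenvalue of the Schur complement of $V_t^{11}$. So eventually $\det\bar V_t\ge c(j_t/\sqrt t)^k$, and

$$\operatorname{tr}\bar V_t^{-1}\le C(\operatorname{tr}\bar V_t)^{m+k-1}(\sqrt t/j_t)^k=\tilde O(1).\tag{15}$$

This proves (a).

**Step 3: the likelihood.** Write $\nu(x_s)\Delta_s=\phi_s^\top\omega(a,b)+\rho_s$. By (3) and (B1),

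$$|\rho_s|\le C(|\delta_s|+|\theta-\theta_0|)(|a|+|b|^2+|\delta_s||b|).$$

On $E_t$ it follows that $\sum_{s\le t}(\psi(x_s)^\top a)^2=\tilde O(1)$. Hence $\sup_{E_t}|z_t|=\tilde O(1)$, and (11) proves the second sentence of (b).

Now let $|z_t|\le t^\varepsilon$ with $\varepsilon=1/100$, and put $e_s=|\delta_s|+t^{-1/4}$. Then

$$|\phi_s^\top\omega|+|\Delta_s|\le Ct^{-1/4+2\varepsilon}e_s,\qquad|\rho_s|\le Ct^{-1/4+3\varepsilon}e_s^2.$$

Part (a) gives $\sum_{s\le t} e_s^3=\tilde O(t^{1/4})$ and $\sum_{s\le t} e_s^4=\tilde O(1)$. Since $\mathrm{KL}_s=\frac12(\nu\Delta_s)^2\{1+O(t^\varepsilon e_s)\}$, we get

$$\textstyle\sum_{s\le t}\mathrm{KL}_s=\tfrac12|\omega|_{V_t}^2+\tilde O(t^{-1/4+5\varepsilon}).$$

Applying (10) to $\rho_s/(\nu|(a,b)|)$ in polar coordinates gives $\sum\rho_s\xi_s/\nu=\tilde O(t^{-1/4+3\varepsilon})$. Because $\omega(z_t)=D_t^{1/2}\omega(a,b)$, this proves (b).

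**Step 4: the posterior.** Since $|z|\le C(1+|\omega(z)|^2)$, (4) and (a) show that each moment of $q_{y_t}$ is $\tilde O(1)$. They also show that the contribution of $|z|>t^{1/100}$ to each moment decays faster than any power of $t$. By (11), the same decay holds for the posterior outside the set in (b). On that set, (b) and (B2) make the ratio of the two densities $1+O(t^{-1/8})$. This proves (c). ∎

We record a consequence. Put $\Phi_x(y)=q_y\big[[I,\ H(b)]^\top\chi(x)\chi(x)^\top[I,\ H(b)]\big]$. If $z_s(\tilde\theta_{s+1})=z$, then $s^{1/4}\delta_{s+1}=n(x_{s+1})^\top b+O(s^{-1/4}(1+|z|^2))$. Hence, uniformly in $x$,

$$sD_s^{-1/2}\,\mathbb E[\phi_{s+1}\phi_{s+1}^\top\mid\mathcal F_s,\ x_{s+1}=x]\,D_s^{-1/2}=\Phi_x(y_s)+O(s^{-1/9}).\tag{16}$$

## EC.3. Proof of Lemma 2

Write $G_t=G(y_t)$. Let $\bar G_t$ be the average of $G_s$ over $t/2\le s<t$, and put $J_t=t^{-1/2}\sum_{s\le t}\delta_s^2$.

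**Step 1: eventually $\sqrt t/j_t\le C\bar G_t$.** We may assume $j_t\le\sqrt t$. Let $(v_1,v)$ attain $j_t$. For $t/2\le s<t$ put $\zeta=(\zeta_1,v)=(s^{1/4}v_1,v)$. Then $|\zeta|_{\bar V_s}^2\le\sqrt2$, so $|\zeta|=\tilde O(1)$. Set

$$g_s=\zeta^\top\Phi(y_s)\zeta=q_{y_s}\big[|\zeta_1+H(b)v|^2\big].$$

Let a prime denote differentiation in $z$ along $(0,v)$, and drop the index $y_s$. Then $\omega'=\zeta-(\zeta_1+H(b)v,\,0)$ and $\omega''=(-H(v)v,\,0)$. Integration by parts, $\bar V_s^{11}\preceq2I$ and (4) give

$$q[(\mathcal L')^2]=q[-\mathcal L'']=q\big[|\omega'|_{\bar V_s}^2-(\omega'')^\top(\bar S_s-\bar V_s\omega)\big]\le C(g_s+G_s).$$

Another integration by parts gives $H(v)v=-q[(\zeta_1+H(b)v)\,\mathcal L']$. By Cauchy–Schwarz, $c\le g_s(g_s+G_s)$, so $g_s\ge c/G_s$.

By (16) and (C1), the conditional mean of $(\phi_{s+1}^\top(v_1,v))^2$ is at least $cs^{-1/2}/G_s$. The error in (16) is absorbed because $G_s$ and $|\zeta|$ are $\tilde O(1)$. Now (9) and Jensen's inequality give $j_t\ge c\sqrt t/\bar G_t-C\log t$. The last term is absorbed for the same reason.

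**Step 2: two recursive bounds.** We have $|b|^2\le(\sqrt t/j_t)|\omega|_{\bar V_t}^2$. Lemma 1, (4) and Step 1 therefore give, eventually,

$$\mathbb E[\delta_{t+1}^2|\mathcal F_t]\le Ct^{-1/2}G_t\bar G_t.\tag{17}$$

Next we use the method of mixtures (Abbasi-Yadkori et al. 2011). For suitable constants, the variable

$$\mathcal E_t=\int_{|\lambda|\le ct^{1/4}}\exp\big(\lambda^\top\bar S_t-C_0|\lambda|_{\bar V_t}^2\big)(1+|\lambda|)^{-m-k-1}d\lambda$$

has mean at most $C$, by the supermartingale used for (10). The exponent is maximized at $\lambda^*=\bar V_t^{-1}\bar S_t/(2C_0)=\tilde O(1)$. Restrict the integral to the ball of radius $(1+\operatorname{tr}\bar V_t)^{-1/2}$ about $\lambda^*$. Eventually this gives

$$|\bar S_t|_{\bar V_t^{-1}}^2\le C\{1+\log^+\mathcal E_t+\log(1+\operatorname{tr}\bar V_t)+\log(1+|\lambda^*|)\}.$$

Use $|\lambda^*|^2\le C|\bar S_t|_{\bar V_t^{-1}}^2\operatorname{tr}\bar V_t^{-1}$ and $\operatorname{tr}\bar V_t\le C(1+J_t)$, together with (15) and Step 1. Eventually,

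$$G_t\le C\{1+\log^+\mathcal E_t+\log(1+J_t)+\log\bar G_t\}.\tag{18}$$

**Step 3: closing the recursion.** Let $\Omega_t\in\mathcal F_t$ be the event that $G_s\le s$ on $[t_0/2,t]$ and that (17) and (18) hold on $[t_0,t]$. The probability of $\bigcap_t\Omega_t$ tends to one as $t_0\to\infty$. Put

$$B_t=t_0^2+\max_{t_0\le s\le t}\mathbb E[G_s^2\mathbf 1_{\Omega_s}]<\infty.$$

For $t_0\le s\le t$, Jensen's inequality gives $\mathbb E[\bar G_s^2\mathbf 1_{\Omega_s}]\le B_t$. Then (17) gives $\mathbb E[J_s\mathbf 1_{\Omega_s}]\le CB_t$. Square (18) and use the concavity of $\log^2(e+\cdot)$ to get

$$B_t\le t_0^2+C\log^2(e+B_t).$$

Hence $\sup_tB_t<\infty$ for each $t_0$. So $G_T$ and $J_T$ are $O_P(1)$. ∎

## EC.4. Proof of Lemma 3

Put $Y^T(u)=(S^T(u),V^T(u))=\sigma_T(S_{\lfloor uT\rfloor},V_{\lfloor uT\rfloor})$. Regard $(x_t,p_t)$ as known at time $t-1$. Then $S^T$ is a martingale with jumps $O(T^{-1/4}\log T)$. The conditional variance of $\xi_t/\nu(x_t)$ is $1+O(|\delta_t|)$. By Lemma 1(a), the predictable quadratic variation of $S^T$ is therefore $V^T+o(1)$, uniformly in $u$.

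By Lemma 2 and Lenglart's inequality, $V^T(1)$, $V^T(\varepsilon)^{-1}$ and $\sup_u|S^T(u)|$ are $O_P(1)$. So on $[\varepsilon,1]$, the path stays in a compact set of states with probability arbitrarily close to one.

On this interval, (16) and scaling show that the increment of $V^T$ in period $s+1$ has conditional mean

$$T^{-1}\{\Phi_{x_{s+1}}(Y^T(s/T))+o(1)\}$$

given $\mathcal F_s$ and $x_{s+1}$. The increments are positive semidefinite and $O(T^{-1/2})$, so their conditional variances sum to $o_P(1)$. Thus their partial sums are uniformly within $o_P(1)$ of the sums of these means. Near zero, $\operatorname{tr}V^T(\varepsilon)\le\sqrt\varepsilon\operatorname{tr}\bar V_{\lfloor\varepsilon T\rfloor}$. It follows that $V^T$ is tight with continuous limits.

Locally square-integrable martingales started at zero are tight whenever their predictable quadratic variations are tight with continuous limits (Jacod and Shiryaev 2003, Theorem VI.4.13). Hence $Y^T$ has a subsequential limit $Y=(S,V)$, which is continuous because the jumps vanish.

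After stopping when $\operatorname{tr}V^T$ exceeds a fixed level, $S^T$ has bounded fourth moments by Rosenthal's inequality. So $S$ is a local martingale with quadratic variation $V$.

The matrix $\Phi_x(y)$ is linear in $\chi(x)\chi(x)^\top$, with coefficients continuous in $y$. By (C2), the average of $\chi\chi^\top$ over any window $(uT,u'T]$ tends to $I$. Freezing $Y^T$ on short windows gives $dV=\Phi(Y)\,du$, so $Y$ solves (5).

Finally, $\sigma_uY(u)$ is a weak limit of $y_{\lfloor uT\rfloor}$. Lemma 2 therefore gives tightness uniformly in $u$. ∎

## EC.5. Proof of Theorem 3

**Part (a).** Draw $\theta_0$ from the prior. By (C1), its conditional law given $\mathcal F_t$ and $x_{t+1}$ is $\Pi_t$. Fix these, suppress $x_{t+1}$, and let $\theta_1,\theta_2,\theta_3$ be independent posterior draws. Put

$$D(p)=r(p;\theta_2)-r(p;\theta_1),\qquad I_t=\mathbb E\big[D(\pi(\theta_3))^2\mid\mathcal F_t,x_{t+1}\big].$$

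Divergence dominates squared Hellinger distance, which here is comparable to the squared difference of means. By the triangle inequality, the conditional mutual information between $\theta_0$ and $d_{t+1}$ is at least $c\,\mathbb EI_t$. The total mutual information is at most $C\log T$, by comparison with the uniform mixture over a $T^{-1}$-net of $\Theta$. Thus $\sum_{t<T}\mathbb EI_t\le C\log T$.

Let $\mathsf q$ be the posterior quantile function of $\pi(\theta)$, and write $\pi(\theta_i)=\mathsf q(U_i)$ with independent uniform ranks $U_i$. For $0<s<1/2$ put $h=\mathsf q(1-s)-\mathsf q(1/2)$.

Suppose $U_1\le1/4$ and $U_2\ge1-s/2$. By (1), $D$ has slope at least $ch$ between $\pi(\theta_1)$ and $\pi(\theta_2)$. So $|D(\mathsf q(U_3))|\ge ch^2$ either for all $U_3\in[1/4,1/2]$ or for all $U_3\in[1-s,1-s/2]$. Consequently $I_t\ge cs^2h^4$, that is, $h^2\le C\sqrt{I_t}/s$.

The lower tail is symmetric. Integrating over $s\in(1/T,1/2)$ bounds the posterior variance of $\pi(\theta)$ by $C\sqrt{I_t}\log T+C/T$. The conditional mean of $\delta_{t+1}^2$ is twice this variance. By Cauchy–Schwarz,

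$$\mathbb E\sum_{t\le T}\delta_t^2\le C\sqrt T\log^{3/2}T.$$

Markov's inequality and Borel–Cantelli along powers of two give $\sum_{t\le T}\delta_t^2=O(\sqrt T\log^3T)$ almost surely. Fubini's theorem completes the proof.

**Part (b).** Let $W_t=\min_{\bar\theta\in\Theta}\sum_{s\le t}\|\pi_{\tilde\theta_s}-\pi_{\bar\theta}\|_\infty^2$. We claim that eventually $W_t\ge t^{1/2-\varepsilon}$, for each small $\varepsilon>0$.

Suppose this fails at a large $t$, with minimizer $\bar\theta$. By (9), some $s\in(t/2,t)$ has

$$\Pi_s\big[\|\pi_\theta-\pi_{\bar\theta}\|_\infty^2\big]\le Ct^{-1/2-\varepsilon}.\tag{19}$$

So there is a set $E\subset E_s$ of posterior mass at least $1/2$ on which $\|\pi_\theta-\pi_{\bar\theta}\|_\infty^2\le Ct^{-1/2-\varepsilon}$. For $\theta\in E$ we have $\sum_{i\le s}(p_i-\pi(x_i;\theta))^2\le C\sqrt t$.

Center the ball $\Theta$ at the origin, and put $\tau=t^{-1/4}/\log^2t$. Move $\theta\in E$ to

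$$\theta'=(1-C_1\tau^2)\theta\pm\tau v(\theta),$$

with the sign chosen so that $\pm\theta^\top v(\theta)\le0$. For a large constant $C_1$, $\theta'\in\Theta$. By (E1) and the envelope theorem, $|\dot\Delta_i|\le C(|p_i-\pi(x_i;\theta)|+\tau)$ along the segment. So (12) with $L=Ct^{1/4}$ gives $\ell_s(\theta')-\ell_s(\theta)=o(1)$.

For each sign the map is injective, with Jacobian tending to one. The image of $E$ thus has posterior mass at least $1/8$. On this image, (E1) gives $\|\pi_{\theta'}-\pi_{\bar\theta}\|_\infty\ge c\tau$. This contradicts (19) and proves the claim.

Now apply (9) in the filtration that reveals $\tilde\theta_s$ before $x_s$. For $g\in\mathcal G$,

$$\sum_{s\le t}g(p_s,x_s)^2\ge c\sum_{s\le t}\|g(\pi_{\tilde\theta_s},\cdot)\|_0^2-C\log t\ge cW_t-C\log t.$$

The second inequality pairs each summand with the smallest one and uses (E2). Thus (13) holds, and (2) follows. ∎

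## EC.6. Proof of Theorem 1

**Part (a).** After an affine change of variables and the rescaling in $z_T$, any smooth parametrization equals $(a+h(b),\,b)+o(1)$ on bounded sets, for some quadratic map $h$. In these coordinates, the log-density of $q_y$ is a polynomial whose quartic part is

$$-\tfrac12\big|\Psi h(b)+\tfrac12H(b)b\big|_{V^{11}}^2.$$

The hypothesis says that $H(v)v$ lies outside the range of $\Psi$ for some $v$. So the quartic part is nonzero, and the law is not Gaussian.

Its bounded-Lipschitz distance to the closed set of (possibly degenerate) Gaussian laws is therefore a positive continuous function of $y$. Total variation dominates this distance up to a constant. Lemmas 1 and 2 complete the proof.

**Part (b).** By Lemmas 1(b) and 2, $(\hat a,\hat b)=z_T(\hat\theta)$ is $O_P(1)$. Thus $T^{1/4}(\hat\theta-\theta_0)=\hat b+o_P(1)$, with $\hat b\in N$.

By (10), (C2) and $\delta_t\to0$, the derivatives of $-\ell_T/T$ converge uniformly to those of the $\mu$-averaged divergence at the prices $p^*$. At $\theta_0$, the Hessian of this divergence is $I_0=\int\nu^{-2}\nabla f\nabla f^\top d\mu$. Its third derivative along $(u,v,v)$, with $v\in N$, is $C_u(v)$. Expanding $\partial_u\ell_T(\theta_0)$ about $\hat\theta$ gives

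$$T^{-1/2}u^\top\hat I_T(\hat\theta-\theta_0)=T^{-1/2}\partial_u\ell_T(\theta_0)+\tfrac12C_u(\hat b)+o_P(1).$$

The first term on the right tends to $\mathcal N(0,u^\top I_0u)$ by the martingale central limit theorem. Since $(\hat I_T/T)^{1/2}\to I_0^{1/2}$, Wald's normal limit would give the left side the same limit law. As $C_u$ is definite, comparing means in a joint subsequential limit would then force $\hat b=0$.

In such a limit, $(\hat a,0)$ maximizes $\mathcal L_{Y_1}$. Write $S=(S^1,S^2)$ for the $S$-component of $Y_1$. The first-order conditions give $\hat a=\Psi^+S^1$ and $S^2=V^{21}\Psi\hat a$. By Lemma 4 this event has probability zero, which is a contradiction. ∎
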